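\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times,bm}

\newcommand{\Es}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\var}{{\rm var}}
\newcommand{\corr}{{\rm corr}}
\newcommand{\dd}{{\rm d}}
\newcommand{\heta}{\widehat{\bm{\eta}}}
\newcommand{\ts}{\widetilde{\bm{s}}}
\newcommand{\vt}{\bm{\vartheta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Uniform superiority of the score test in dispersion models with many restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the local powers of the likelihood ratio, Wald, score and gradient tests in
dispersion models when the number of restrictions is proportional to the sample size.
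The tested covariates are Gaussian, the log-likelihood is concave in the linear predictor,
and the tests are given the same exact conditional size. With a fixed number of parameters
the four tests agree to first order, and none is uniformly best to second order. Here the
score test, in its equally weighted form, is more powerful than the other three to first
order. This holds at every level, against every local alternative, and in every model
except the normal linear model. The other three statistics see the tested covariates only
through the fitted values, and we show that these retain exactly a fraction $1-(1-\rho^2)^2$
of the information, where $\rho^2$ is the limit of an observable coefficient of determination.
Limiting nonnull distributions are also obtained. The efficiency of the likelihood ratio test
tends to $8/\pi^2$ at the separation threshold of balanced logistic regression. In gamma
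regression the efficiencies of all three tests can be arbitrarily small.
\end{abstract}

\section{Introduction}\label{introduction}

Dispersion models (DMs) carry the regression methods of \citet{NW1972} over to densities
\begin{equation}\label{dens}
\exp\{\phi t(y,\theta)+c(y,\phi)\},
\end{equation}
with position $\theta$ and precision $\phi>0$; see \citet{J1997}. Hypotheses on the regression
coefficients are tested with the likelihood ratio, Wald or score statistic, or with the gradient
statistic of \citet{T2002}. When the number of parameters is fixed, the four tests have
the same limiting local power.

Which of them is best is an old question. \citet{R1965} conjectured that the score test is locally
more powerful than the likelihood ratio and Wald tests. The expansions to order $n^{-1/2}$ of
\citet{P1971}, \citet{H1975}, \citet{HP1980} and \citet{LF2012} do not support this. For DMs,
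\citet{LF2011} obtained these expansions in closed form and found that none of the four tests
dominates. Weaker forms of the conjecture hold at order $n^{-1}$, after the tests have been
adjusted, for small levels or for alternatives very near the null \citep{CJ1983,M1990}.

Our objective is to show that the question has a definite answer, already at first order, when the
number $r$ of restrictions satisfies $r/n\to\kappa>0$. We take Gaussian tested covariates with an
unknown covariance matrix, a fixed number of nuisance coefficients, and a log-likelihood that is concave
in the linear predictor. The response may be continuous or discrete. Each test can then be given
exact size $\gamma$, conditionally on the responses and the nuisance covariates. We prove that the
limiting local power of the score test is $\Phi\{\Phi^{-1}(\gamma)+\lambda\}$, where $\lambda$ measures
the signal, while those of the other three tests are at most
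\begin{equation}\label{headline}
\Phi\{\Phi^{-1}(\gamma)+\lambda\sqrt{e_*}\},\qquad e_*=1-(1-\rho^2)^2 .
\end{equation}
Here $\rho^2$ is the limiting coefficient of determination in the regression of the restricted scores
on the unrestricted scores and fitted predictors. It equals one only in the normal linear model. The bound
(\ref{headline}) is the exact power envelope of all tests that use the tested covariates through the
fitted values, so no correction of the three statistics by a function of the fit can close the gap.
Our score statistic is equivalent to Rao's whenever the restricted Fisher weights are equal. This
covers the test of no regression in every model, and subset hypotheses in location and log-linear gamma
models. Otherwise it is Rao's statistic computed with equal weights.

The closest earlier results concern sparse multinomials, where Pearson's test has higher Pitman
efficiency than the likelihood ratio test \citep{Ho1972,QR1985}. Those statistics are explicit sums over
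cells. In regression, \citet{G2006} showed that a score-type test maximises the slope of the average
power at the null, and \citet{GC2016} studied such tests in high-dimensional generalised linear models.
Detection boundaries in the normal model were found by \citet{ITV2010} and \citet{ACP2011}, whose
second moment method we use. The efficiency of the score test is thus to be expected. Our contribution
is the strict inefficiency of its competitors and the size of their loss. For the likelihood ratio
statistic in logistic regression, \citet{SCC2019} obtained a rescaled chi-square null limit with
proportionally many parameters and a fixed number of restrictions, and \citet{CPZ2026} gave
nonasymptotic bounds. Two of our tools have well-known antecedents. The system
(\ref{system}) below is that of \citet{EK2013}, \citet{DM2016} and \citet{SCC2019}, and Lemma \ref{KR} is a
Kac--Rice formula of the kind used at the exponential scale by \citet{MBB2020} and \citet{AMS2025}.

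Section \ref{tests} describes the tests and their calibration, and Section \ref{DMs} gives the assumptions.
Section \ref{fit} derives the distribution of the fitted values. Nonnull distributions are
obtained in Section \ref{nonnull}. The main result, Theorem \ref{main}, is in Section \ref{power}.
Section \ref{special} treats some special models, and Section \ref{conclusions} states the
limits of what has been proved.

\section{Background}\label{tests}

Given the covariates, let $y_1,\ldots,y_n$ be independent with densities (\ref{dens}). The position
$\theta_l$ is related by a link function to the $l$th entry of
$\bm{\eta}=\bm{X}_1\bm{\beta}_1+\bm{X}_2\bm{\beta}_2$. The matrix $\bm{X}_1$ is $n\times q$ with rows
$\bm{x}_l^\top$, the matrix $\bm{X}_2$ is $n\times r$, and $\bm{X}=[\bm{X}_1\ \bm{X}_2]$. We test
$\mathcal{H}_0:\bm{\beta}_2=\bm{0}$.

Write $\ell(y,\eta)$ for the log-density at the true $\phi$, and use primes for derivatives in $\eta$.
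Let $w(\eta)=\Es_\eta\{\ell'(y,\eta)^2\}$ and $\bm{W}=\diag\{w(\eta_l)\}$. Hats and tildes mark
unrestricted and restricted maximum likelihood estimates; those of $\bm{\eta}$ do not depend on $\phi$.
Let $\ts$ have entries $\ell'(y_l,\widetilde\eta_l)$. For known $\phi$, the likelihood ratio, Wald,
score and gradient statistics are
\[
S_1=2\sum_{l}\{\ell(y_l,\widehat\eta_l)-\ell(y_l,\widetilde\eta_l)\},\qquad
S_2=\min_{\bm{\alpha}}\,(\heta-\bm{X}_1\bm{\alpha})^\top\widehat{\bm{W}}(\heta-\bm{X}_1\bm{\alpha}),
\]
\[
S_3=\ts^\top\bm{X}(\bm{X}^\top\widetilde{\bm{W}}\bm{X})^{-1}\bm{X}^\top\ts,\qquad
S_4=\ts^\top\heta .
\]
An unknown $\phi$ is replaced by $\widehat\phi$ or $\widetilde\phi$ in the usual way.

Put $\Y=(\bm{y},\bm{X}_1)$ and $N=n-q$. Let $\mathcal{X}$ be the column space of $\bm{X}_1$, let
$H=\mathcal{X}^\perp$, and let $V$ be the projection on $H$ of the column space of $\bm{X}_2$. We write
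$P_V$ for the orthogonal projection on $V$. All four statistics are functions of $(\Y,V)$, and by a
{\it test} we mean a function $\psi_n(\Y,V)$ with values in $[0,1]$. A test is {\it fit-based} if it is a
function of $(\Y,\heta)$ whenever $\heta$ exists. The tests based on $S_1$, $S_2$ and $S_4$ are fit-based,
whether or not $\phi$ is known. So are their versions with observed information.

Given $\bm{X}_1$, the rows of $\bm{X}_2$ are assumed to be independent normal vectors with means
$\bm{\Gamma}\bm{x}_l$ and a nonsingular covariance matrix $\bm{\Sigma}$. Both matrices are unknown.
Under $\mathcal{H}_0$ and given $\Y$, the space $V$ is uniformly distributed among the $r$-dimensional
subspaces of $H$. The average of $\psi_n$ over this distribution is the {\it conditional size}
$\gamma_n=\gamma_n(\Y)$. It involves no unknown parameter. Any statistic can be given conditional size
$\gamma$ by redrawing $\bm{X}_2$ as a standard normal matrix, as in the conditional randomisation test of
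\citet{CFJL2018}.

The {\it score test} will be the test that rejects for large values of
\[
B=\|P_V\ts\|^2/\|\ts\|^2 .
\]
Under $\mathcal{H}_0$ and given $\Y$, this statistic has the ${\rm Beta}\{r/2,(N-r)/2\}$ distribution.
If $\widetilde{\bm{W}}$ is a multiple of the identity, then $S_3$ is $B$ times a positive function of $\Y$,
and the two conditional tests coincide. This happens if $\bm{X}_1$ is an intercept or if $w$ is constant.

\section{Dispersion models with many restrictions}\label{DMs}

We keep $\phi$ and $\bm{\alpha}_0=\bm{\beta}_1+\bm{\Gamma}^\top\bm{\beta}_2$ fixed, and consider the local
alternatives
\begin{equation}\label{local}
\sqrt{n}\,\sigma^2\to\epsilon\in[0,\infty),\qquad \sigma^2=\bm{\beta}_2^\top\bm{\Sigma}\bm{\beta}_2 .
\end{equation}
The direction of $\bm{\beta}_2$ is arbitrary. The true predictors are
$\eta_l=\bm{x}_l^\top\bm{\alpha}_0+\sigma\xi_l$, with $\xi_l$ standard normal. The following conditions
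are in force throughout.
\begin{itemize}
\item[(A1)] For every $y$, the function $\ell(y,\cdot)$ is three times continuously differentiable and
bounded above on $\R$, with $\ell''<0$ and $|\ell'''|\le C(1+|\ell''|)$ for a constant $C$.
\item[(A2)] Every moment of $m(y)=1+|\ell'(y,0)|+|\ell''(y,0)|$ is bounded as the true predictor
ranges over a compact set.
\item[(A3)] The dimension $q$ is fixed. The $\bm{x}_l$ are independent copies of a bounded vector $\bm{x}$
with $\Es(\bm{x}\bm{x}^\top)$ nonsingular. Also $r/n\to\kappa\in(0,\kappa_*)$, with $\kappa_*$ defined below.
\end{itemize}
Conditions (A1) and (A2) hold for the normal, log-gamma, logistic and hyperbolic location models, for the
gamma, reciprocal gamma and Poisson models with log link, and for binary logistic regression. They imply
that $|\ell'|+|\ell''|=O\{m(y)\}$ for bounded $\eta$, that $\Es_\eta(\ell')=0$, and that $w=-\Es_\eta(\ell'')>0$.

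Let $(y,\bm{x})$ follow the null model with predictor $\eta_0=\bm{x}^\top\bm{\alpha}_0$, and let $z$ be an
independent standard normal variable. Put $s=\ell'(y,\eta_0)$ and $\II=\Es(s^2)$. We define $\sqrt{\kappa_*}$
as the supremum of $\Es(z\nu)$ over functions $\nu$ of $(y,\bm{x},z)$ such that $\Es(\nu^2)=1$,
$\Es(\bm{x}\nu)=\bm{0}$, and
\begin{equation}\label{nu}
\nu\le0\ \text{ if $\ell(y,\cdot)$ is increasing},\qquad \nu\ge0\ \text{ if $\ell(y,\cdot)$ is decreasing}.
\end{equation}
This is the counterpart of the existence threshold of \citet{CS2020} and \citet{KB2025}. The choice
$\nu\propto-s\bm{1}\{sz<0\}$ shows that $\kappa_*>0$. If every $\ell(y,\cdot)$ has a maximum, the choice
$\nu=z$ gives $\kappa_*=1$.

For $\vt=(\bm{\alpha},\log\tau,\log(\tau/b))\in\R^{q+2}$, define functions $\eta$, $u$ and $p$ of
$(y,\bm{x},z;\vt)$ by
\begin{equation}\label{prox}
\eta-b\ell'(y,\eta)=\bm{x}^\top\bm{\alpha}+\tau z,\qquad u=-\frac{b}{\tau}\ell'(y,\eta),\qquad
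p=\frac{\partial u}{\partial z}=\frac{-b\ell''(y,\eta)}{1-b\ell''(y,\eta)} .
\end{equation}
Then $\eta=\bm{x}^\top\bm{\alpha}+\tau(z-u)$ and $0<p<1$. Integration by parts gives
$\Es(zu-p\mid y,\bm{x})=0$ for every $\vt$. The next lemma adapts the Hilbert space argument of
\citet{BK2023} and \citet{KB2025} to our assumptions.

\begin{lemma}\label{exist}
There is a $\vt_0$ at which $\Es(su)<0$ and
\begin{equation}\label{system}
\Es(\bm{x}u)=\bm{0},\qquad \Es(zu)=\Es(u^2)=\kappa .
\end{equation}
\end{lemma}

\begin{proof}
Write an arbitrary square integrable function of $(y,\bm{x},z)$ as
$\eta=\bm{x}^\top\bm{\alpha}+tz+\eta^\perp$, with $\eta^\perp$ orthogonal to $\bm{x}$ and $z$.
Let $a=\{\kappa/(1-\kappa)\}^{1/2}$. We maximise
\[
F(\eta)=\Es\{\ell(y,\eta)-\ell(y,\eta_0)\}\quad\text{over the cone}\quad
\mathcal{K}=\{\eta:\|\eta^\perp\|\le at\}.
\]
The integrand is at most $s(\eta-\eta_0)$, so $F$ is upper semicontinuous by Fatou's lemma. It is concave,
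and $F(\bm{x}^\top\bm{\alpha})<0$ for $\bm{\alpha}\ne\bm{\alpha}_0$.

Suppose that the closed convex set $\mathcal{K}\cap\{F\ge0\}$ is unbounded. On $\mathcal{K}$ the norm is
controlled by $(\bm{\alpha},t)$, so a weak limit of normalised elements yields a nonzero $\eta\in\mathcal{K}$
with $F(\eta_0+c\eta)\ge0$ for all $c>0$. Necessarily $t>0$. As $c\to\infty$, the ratio
$\{\ell(y,\eta_0+c\eta)-\ell(y,\eta_0)\}/c$ decreases to a limit that is nonpositive and has nonnegative
mean. The limit is therefore zero. Thus $\eta>0$ only where $\ell(y,\cdot)$ is increasing, and $\eta<0$
only where it is decreasing. Take an admissible $\nu$ with $c_0=\Es(z\nu)>\sqrt\kappa$. By (\ref{nu}),
\[
0\ge\Es(\nu\eta)\ge t\{c_0-a(1-c_0^2)^{1/2}\}>0,
\]
a contradiction. By weak compactness, the maximum is attained at some $\eta$.

The functional $F$ is finite at $z\bm{1}\{|z|\le R\}$, which is interior to $\mathcal{K}$ for large $R$.
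The rules for subdifferentials of sums and integrals \citep[Ch.~16]{BC2017} then show that
$g=\ell'(y,\eta)$ is square integrable and lies in the normal cone of $\mathcal{K}$ at $\eta$. That is,
\[
g=t_gz+g^\perp,\qquad t_g+a\|g^\perp\|\le0,\qquad \Es(g\eta)=0 .
\]
If $t=0$, then $\eta=\eta_0$, $g=s$ and $t_g=0$, which forces $s=0$ and contradicts $\II>0$. So $t>0$.
Also $g\ne0$, since otherwise $\eta$ would be a function of $y$. Equality must now hold in
$0=tt_g+\Es(g^\perp\eta^\perp)\le t(t_g+a\|g^\perp\|)\le0$. Hence $\|\eta^\perp\|=at$ and
$bg=\eta^\perp-a^2tz$ for some $b>0$. With $\tau=t/(1-\kappa)$, this is (\ref{prox}) with
$u=\kappa z-\eta^\perp/\tau$, and (\ref{system}) follows. Finally, strict concavity gives
$0\le F(\eta)<\Es(s\eta^\perp)=-\tau\Es(su)$.
\end{proof}

From now on, population quantities are evaluated at this $\vt_0$. Since
$\Es(\kappa z-u)^2=\kappa(1-\kappa)$, the Cauchy--Schwarz inequality gives
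\begin{equation}\label{rho}
\rho=\frac{\Es\{s(\kappa z-u)\}}{\{\II\kappa(1-\kappa)\}^{1/2}}
=\frac{-\Es(su)}{\{\II\kappa(1-\kappa)\}^{1/2}}\in(0,1].
\end{equation}
We also put
\[
e_*=1-(1-\rho^2)^2,\qquad \lambda=\epsilon\,\II\left(\frac{1-\kappa}{2\kappa}\right)^{1/2},\qquad
\varsigma^2=\Es\{p(1-p)\}.
\]
Call the model {\it normal linear} if $\ell''(y,\cdot)$ is the same constant $-w$ for almost every $y$.
In that case $\ell'(y,0)$ is sufficient, and integration of the density shows that it is normal with mean
$w\eta$ and variance $w$.

\begin{lemma}\label{rigid}
We have $e_*=1$ if and only if the model is normal linear.
\end{lemma}

\begin{proof}
If $\rho=1$, then $\kappa z-u$ is a multiple of $s$, so $p=\kappa$ for all $z$ and almost all $(y,\bm{x})$.
The map $z\mapsto\eta$ is onto $\R$, so (\ref{prox}) gives $\ell''\equiv-\kappa/\{b(1-\kappa)\}$.
Conversely, in the normal linear model $\kappa z-u$ is a linear combination of $s$, $\bm{x}$ and $z$. It is
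orthogonal to the last two, and hence is a multiple of $s$.
\end{proof}

We shall need the derivative of the system. In $\R^{q+2}$ put $\bm{e}=(\bm{0},0,1)$,
$\bm{j}=(\bm{0},\frac12,\frac12)$, and
\[
\bm{f}=(\bm{x},\,z-u,\,u),\qquad
\bm{k}=\Bigl(\bm{x}u,\ \frac{p+(z-u)u}{2},\ \frac{p-(z-u)u}{2}\Bigr),
\]
all regarded as columns. Then (\ref{system}) reads $\Es(\bm{k})=\kappa\bm{j}$. With
$\bm{Q}=\diag\{\tau^{-1}\bm{I}_q,1,1\}$, differentiation of (\ref{prox}) gives
\begin{equation}\label{deriv}
\nabla_{\vt}\,\eta=\tau(1-p)\bm{Q}\bm{f},\qquad \nabla_{\vt}\,u=\bm{Q}(p\bm{f}-u\bm{e}).
\end{equation}
Because $\Es(p)=\Es(zu)$ identically, the Jacobian matrix of $\Es(\bm{k})$ at $\vt_0$ is
\begin{equation}\label{J}
\Es\{\bm{f}(\nabla_{\vt}\,u)^\top\}=\bm{J}\bm{Q},\qquad
\bm{J}=\Es(p\bm{f}\bm{f}^\top)-\kappa\bm{e}\bm{e}^\top .
\end{equation}
The leading block of $\bm{J}$ of order $q+1$ is positive definite, and its last diagonal entry is
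$-\Es\{(1-p)u^2\}<0$. Hence $\bm{J}$ is nonsingular.

Two conventions will be used. First, we condition on $\max_l|\xi_l|\le\log n$, which changes all
probabilities by $o(1)$. The pairs $(y_l,\bm{x}_l)$ are then independent, their common law tends to the null
law in total variation, and $m(y_l)$ has bounded moments. Let $z_1,\ldots,z_n$ be independent standard
normal variables, independent of $\Y$. The uniform law of large numbers applies to functions of
$(y_l,\bm{x}_l,z_l)$ that are continuous in a parameter from a compact set and bounded by a polynomial in
$m(y_l)+|z_l|$. The limits are null expectations. This covers $\eta$, $u$, $p$ and their first derivatives in $\vt$,
because
\[
|\eta|\le|\bm{x}^\top\bm{\alpha}+\tau z|+bm(y),\qquad b|\ell'''|(1-p)\le C(b+1).
\]
By concavity, it also shows that $\widetilde{\bm{\beta}}_1$ exists with probability tending to one and
converges to $\bm{\alpha}_0$.

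Second, $\mathbb{P}$ denotes the law of $(\Y,V)$ under (\ref{local}). Under $\mathbb{P}_0$, with expectation
$\Es_0$, the data $\Y$ have the same law and $V$ is uniform given $\Y$. Limits of conditional laws given $\Y$
are understood in probability.

\section{Distribution of the fitted values}\label{fit}

In this section $V$ is uniform. Fix $\Y$ such that $\bm{X}_1$ has full rank and $\ts\neq\bm{0}$, and
let $2\le r\le N-2$. For $\bm{\eta}\in\R^n$ put
\[
\bm{v}=P_H\bm{\eta},\qquad \bm{g}=\{\ell'(y_l,\eta_l)\},\qquad \bm{D}=-\diag\{\ell''(y_l,\eta_l)\}.
\]
By strict concavity, $\bm{\eta}=\heta$ if and only if $\bm{X}_1^\top\bm{g}=\bm{0}$, $\bm{v}\in V$ and
$\bm{g}\perp V$. The events $\widehat{\bm{v}}=\bm{0}$ and $\widehat{\bm{g}}=\bm{0}$ are null, since they
require $V$ to be orthogonal to, or to contain, a fixed nonzero vector. Thus $V=\R\bm{v}\oplus V'$, where $V'$
is an $(r-1)$-dimensional subspace of the $(N-2)$-dimensional space $E=H\cap\{\bm{v},\bm{g}\}^\perp$.

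Let $A=\mathcal{X}\oplus\R\bm{v}$, and write $\bm{D}|_A$ for the restriction of the quadratic form $\bm{D}$
to $A$. Let $\bm{D}'$ be the Schur complement of $\bm{D}|_A$ in $\bm{D}|_{A\oplus E}$, a positive definite
form on $E$. We denote by $o_i$ the area of the unit sphere in $\R^i$ and by $\dd V'$ the uniform probability
measure. A product of Dirac factors denotes surface measure on the zero set, divided by the Jacobian of the
constraints.

\begin{lemma}\label{KR}
On the event that $\heta$ exists, the law of $(\heta,V')$ is
\[
\frac{o_ro_{N-r}}{o_No_{N-1}}\,
\frac{\det(\bm{X}_1^\top\bm{X}_1)^{1/2}\det(\bm{D}|_A)\det(\bm{D}'|_{V'})}
{\|\bm{v}\|^{N-r-1}\|\bm{g}\|^{r-1}}\,
\delta(\bm{X}_1^\top\bm{g})\,\delta(\bm{v}^\top\bm{g})\,\dd\bm{\eta}\,\dd V' .
\]
\end{lemma}

\begin{proof}
The map $(\bm{\eta},V')\mapsto V$ is injective, so it suffices to compute its Jacobian. Tangent vectors at
$V$ are linear maps $L:V\to V^\perp$ with the Hilbert--Schmidt norm, where $V^\perp$ is the complement in
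$H$. The motions of $V'$ for fixed $\bm{\eta}$ fill isometrically the maps from $V'$ to $E\cap V^\perp$. The
remaining orthonormal coordinates of $L$ are $L\bm{v}/\|\bm{v}\|$ and $P_{V'}L^\top\bm{g}/\|\bm{g}\|$.
Differentiating the relations $\bm{v}\in V$ and $\bm{g}\perp V$ gives $L\bm{v}=P_{V^\perp}\dot{\bm{\eta}}$
and $L^\top\bm{g}=P_V\bm{D}\dot{\bm{\eta}}$. After appending the differentials of the constraints, we need
the absolute determinant of
\[
\dot{\bm{\eta}}\mapsto\Bigl(\frac{P_{V^\perp}\dot{\bm{\eta}}}{\|\bm{v}\|},\
\frac{P_{V'}\bm{D}\dot{\bm{\eta}}}{\|\bm{g}\|},\ -\bm{X}_1^\top\bm{D}\dot{\bm{\eta}},\
\bm{g}^\top\dot{\bm{\eta}}-\bm{v}^\top\bm{D}\dot{\bm{\eta}}\Bigr).
\]
This map is block triangular for $\R^n=V^\perp\oplus(A\oplus V')$. Its absolute determinant is
\[
\|\bm{v}\|^{-(N-r-1)}\|\bm{g}\|^{-(r-1)}\det(\bm{X}_1^\top\bm{X}_1)^{1/2}\det(\bm{D}|_{A\oplus V'})>0,
\]
which also shows that the constraints are regular. The last determinant equals
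$\det(\bm{D}|_A)\det(\bm{D}'|_{V'})$. The manifold of $r$-dimensional subspaces of $\R^N$ has volume
$o_N\cdots o_{N-r+1}/(o_1\cdots o_r)$. The constant in the lemma is the volume for $(r-1,N-2)$
divided by that for $(r,N)$.
\end{proof}

The next result identifies, in finite samples, the part of the score statistic that the fit does not
reveal. Let $c_v$ and $c_g$ be the squared cosines of the angles that $\ts$ makes with $\widehat{\bm{v}}$
and $\widehat{\bm{g}}$. Then $\widehat\rho^{\,2}=c_v+c_g$ is the uncentred coefficient of determination in
the regression of $\ts$ on $\bm{X}_1$, $\heta$ and $\widehat{\bm{g}}$.

\begin{proposition}\label{split}
We have $B=c_v+(1-\widehat\rho^{\,2})B'$, where the conditional law of $B'$ given $(\Y,\heta)$ is a mixture of
\[
{\rm Beta}\Bigl(\frac{r-1}{2},\frac{N-r+1}{2}\Bigr)\quad\text{and}\quad
{\rm Beta}\Bigl(\frac{r+1}{2},\frac{N-r-1}{2}\Bigr).
\]
\end{proposition}

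\begin{proof}
Choose an orthonormal basis of $E$ such that $P_E\ts$ is a multiple of its first vector. Let $B'$ be the
squared length of the projection of that vector on $V'$. The identity is then Pythagoras' theorem.

Under $\dd V'$, the variable $B'$ is ${\rm Beta}\{(r-1)/2,(N-r-1)/2\}$. By Lemma \ref{KR} and the
Cauchy--Binet formula, the conditional density of $V'$ is proportional to
\begin{equation}\label{CB}
\det(\bm{D}'|_{V'})=\sum_{K,K'}\omega_K\omega_{K'}\det(\bm{D}'_{KK'}),
\end{equation}
where the $\omega_K$ are the maximal minors of an orthonormal basis matrix of $V'$. Sign changes and
permutations of the basis vectors other than the first preserve both $\dd V'$ and $B'$. Averaging (\ref{CB})
over them removes the terms with $K\ne K'$ and leaves
\[
a_0\sum_{K\not\ni1}\omega_K^2+a_1\sum_{K\ni1}\omega_K^2=a_0(1-B')+a_1B',
\]
with $a_0,a_1>0$ depending only on $(\Y,\heta)$. Multiplying the beta density by this factor gives the
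stated mixture.
\end{proof}

To find the limit of $\widehat\rho^{\,2}$, and later the laws of individual statistics, we express the fit
through independent normal variables. Take $\chi_1^2$ and $\chi_2^2$ to be chi-square variables with $N-r-1$
and $r-1$ degrees of freedom, and let $\bm{z}^\circ$ be standard normal in $\mathcal{X}$. These three are
independent of each other and of $V$, given $\Y$. Define $\widehat{\vt}$ and $\bm{z}$ by
\[
\widehat\tau=\frac{\|\widehat{\bm{v}}\|}{\chi_1},\qquad
\widehat b=\frac{\widehat\tau\chi_2}{\|\widehat{\bm{g}}\|},\qquad
\bm{X}_1\widehat{\bm{\alpha}}=\heta-\widehat{\bm{v}}-\widehat\tau\bm{z}^\circ,\qquad
\bm{z}=\bm{z}^\circ+\frac{\widehat{\bm{v}}-\widehat b\,\widehat{\bm{g}}}{\widehat\tau}.
\]
Then $\widehat\eta_l=\eta(y_l,\bm{x}_l,z_l;\widehat{\vt})$. At $\widehat{\vt}$ we have
\begin{equation}\label{constraints}
\bm{X}_1^\top\bm{u}=\bm{0},\qquad(\bm{z}-\bm{u})^\top\bm{u}=0,\qquad
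\chi_1=\|P_H(\bm{z}-\bm{u})\|,\qquad\chi_2=\|\bm{u}\| .
\end{equation}
Put $\zeta=(\sum_lp_l-r)/(\varsigma\sqrt n)$ at $\widehat{\vt}$, and let $\bar{\bm{k}}_n(\vt)$ be the sample
average of $\bm{k}$. It follows that
\begin{equation}\label{esteq}
\bar{\bm{k}}_n(\widehat{\vt})=(r/n+\varsigma\zeta/\sqrt n)\,\bm{j}.
\end{equation}

\begin{lemma}\label{TV}
Under $\mathbb{P}_0$, the estimate $\heta$ exists with probability tending to one, and
$\widehat{\vt}\to\vt_0$ in probability. The law of $(\Y,\bm{z},\zeta)$ is within $o(1)$ in total variation of
the law under which $(\bm{z},\zeta)$ is standard normal in $\R^{n+1}$ and independent of $\Y$.
\end{lemma}

\begin{proof}
We first compute the exact law of $(\bm{z},\widehat{\vt})$ given $\Y$. By (\ref{CB}) and symmetry,
$\int\det(\bm{D}'|_{V'})\dd V'$ is the average of the principal minors of $\bm{D}'$ of order $r-1$.
For any $b>0$ this equals
\begin{equation}\label{minors}
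\binom{N-2}{r-1}^{-1}b^{-(r-1)}\det(\bm{I}+b\bm{D}')\,\mathcal{P}_b .
\end{equation}
Here $\mathcal{P}_b$ is the probability of $r-1$ successes in independent trials whose success probabilities
are the eigenvalues of $b\bm{D}'(\bm{I}+b\bm{D}')^{-1}$.

Let the columns of $\bm{O}$ be an orthonormal basis of $A$, put $\bm{g}_0=\bm{g}/\|\bm{g}\|$, and consider
\[
\begin{bmatrix}\bm{I}+b\bm{D}&\bm{O}&\bm{g}_0\\ \bm{O}^\top&\bm{I}&\bm{0}\\
\bm{g}_0^\top&\bm{0}&0\end{bmatrix}.
\]
Eliminating the middle block shows that its absolute determinant is that of $\bm{I}+b\bm{D}-P_A$ restricted to
$A\oplus E$, namely $\det(b\bm{D}|_A)\det(\bm{I}+b\bm{D}')$. Eliminating instead the first block, whose inverse
is $\diag\{1-p_l\}$, gives
\begin{equation}\label{dets}
\det(b\bm{D}|_A)\det(\bm{I}+b\bm{D}')=
\frac{\det(\bm{I}+b\bm{D})\,|\det\bm{J}_n|}{\det(\bm{X}_1^\top\bm{X}_1)\chi_1^2\chi_2^2},\qquad
\bm{J}_n=\sum_lp_l\bm{f}_l\bm{f}_l^\top-\|\bm{u}\|^2\bm{e}\bm{e}^\top .
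\end{equation}

Let $\varphi_n$ be the standard normal density on $\R^n$. Since
$\|\bm{z}\|^2=\|\bm{z}^\circ\|^2+\chi_1^2+\chi_2^2$, the conditional density of $\widehat{\vt}$ given $\heta$ is
\[
2\pi\,o_{N-r-1}o_{r-1}\det(\bm{X}_1^\top\bm{X}_1)^{1/2}\tau^{-q}\chi_1^{N-r-1}\chi_2^{r-1}\varphi_n(\bm{z}).
\]
Multiply this by the law in Lemma \ref{KR}, integrate out $V'$ with (\ref{minors}) and (\ref{dets}), and
change from $\bm{\eta}$ to $\bm{z}$ at fixed $\vt$. In this change,
\[
\det(\bm{I}+b\bm{D})\,\dd\bm{\eta}=\tau^n\dd\bm{z},\qquad
\delta(\bm{X}_1^\top\bm{g})\delta(\bm{v}^\top\bm{g})=
\frac{b^{q+1}}{\tau^{q+2}}\,\delta(\bm{X}_1^\top\bm{u})\,\delta\{(\bm{z}-\bm{u})^\top\bm{u}\}.
\]
The powers of $b$ cancel. Using $o_io_{i-1}=2(2\pi)^{i-1}/(i-2)!$, we find that the law of
$(\bm{z},\widehat{\vt})$, on the event that $\heta$ exists, is
\begin{equation}\label{exact}
\frac{2(r-1)(N-r-1)}{\chi_1^2\chi_2^2}\,\tau^{-q}\,|\det\bm{J}_n|\,\mathcal{P}_b\,
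\delta(\bm{X}_1^\top\bm{u})\,\delta\{(\bm{z}-\bm{u})^\top\bm{u}\}\,\varphi_n(\bm{z})\,\dd\bm{z}\,\dd\vt .
\end{equation}

We now evaluate (\ref{exact}) at a standard normal $\bm{z}$ independent of $\Y$. The map $\bar{\bm{k}}_n$ and
its derivative converge uniformly near $\vt_0$. By (\ref{J}) and the inverse function theorem, there is a fixed
ball about $\vt_0$ that, with probability tending to one, is mapped diffeomorphically onto a set containing a
fixed neighbourhood of $\kappa\bm{j}$. So (\ref{esteq}) has one solution $\vt(\zeta)$ in the ball, and
$\vt(\zeta)\to\vt_0$ uniformly for bounded $\zeta$. The linear map from $n\bar{\bm{k}}_n$ to
$(\bm{X}_1^\top\bm{u},(\bm{z}-\bm{u})^\top\bm{u},\sum_lp_l)$ has absolute determinant $2$. Hence the part of
(\ref{exact}) over the ball gives $(\bm{z},\zeta)$ the density
\[
\varphi_n(\bm{z})\times\frac{(r-1)(N-r-1)}{\chi_1^2\chi_2^2}\times
\frac{\tau^{-q}|\det(\bm{J}_n/n)|}{|\det\nabla\bar{\bm{k}}_n|}\times\varsigma\sqrt n\,\mathcal{P}_b,
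\]
evaluated at $\vt(\zeta)$. The second and third factors tend to one in probability, by (\ref{system}) and
(\ref{J}).

For the last factor, extend $\bm{D}'$ by zero to $\R^n$. It then differs from $\bm{D}$ by a matrix of rank at
most $3(q+2)$. By interlacing, the number of successes has mean $\mu=\sum_lp_l+O(1)$ and variance
$d^2=\sum_lp_l(1-p_l)+O(1)$. The local limit theorem for independent trials \citep[see][]{Pi1997} states that
$|d\,\mathcal{P}_b-\varphi_1\{(r-1-\mu)/d\}|\le C_0/d$, with $C_0$ absolute. Therefore the last factor tends
to $\varphi_1(\zeta)$.

The ratio of the displayed density to $\varphi_n(\bm{z})\varphi_1(\zeta)$ thus tends to one in probability.
Since (\ref{exact}) has total mass at most one, Scheff\'e's lemma gives convergence in total variation. It
also shows that, with probability tending to one, $\heta$ exists and $\widehat{\vt}=\vt(\zeta)$.
\end{proof}

Put $\bm{s}_0=\ts/\|\ts\|$. Since $\bm{s}_0\in H$, we have
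\begin{equation}\label{cosines}
c_v=(\bm{s}_0^\top\bm{z}-\bm{s}_0^\top\bm{u})^2/\chi_1^2,\qquad c_g=(\bm{s}_0^\top\bm{u})^2/\chi_2^2 .
\end{equation}
By Lemma \ref{TV} and (\ref{rho}), $\bm{s}_0^\top\bm{z}=O_p(1)$ and
$n^{-1/2}\bm{s}_0^\top\bm{u}\to-\rho\{\kappa(1-\kappa)\}^{1/2}$. Thus $c_v\to\kappa\rho^2$,
$c_g\to(1-\kappa)\rho^2$, and
\begin{equation}\label{rhohat}
\widehat\rho^{\,2}\to\rho^2\quad\text{in $\mathbb{P}_0$-probability.}
\end{equation}

\section{Nonnull asymptotic distributions}\label{nonnull}

With $a_n=[n/\{2\kappa(1-\kappa)\}]^{1/2}$, define
\[
Z=a_n(B-r/N),\qquad Z'=a_n(B'-r/N),\qquad \Delta=a_n(c_v-\widehat\rho^{\,2}r/N).
\]
Proposition \ref{split} says that
\begin{equation}\label{Zsplit}
Z=\Delta+(1-\widehat\rho^{\,2})Z' .
\end{equation}
A ${\rm Beta}(a,a')$ variable is sub-Gaussian with variance proxy $1/\{4(a+a'+1)\}$ \citep{MA2017}. Together
with the normal limit of the beta law, this gives
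\begin{equation}\label{mgf}
\Es_0\{\exp(tZ)\mid\Y\}\to\exp(t^2/2),\qquad \Es_0\{\exp(tZ')\mid\Y,\heta\}\to\exp(t^2/2),
\end{equation}
uniformly for bounded complex $t$ and uniformly in the mixing weights.

\begin{theorem}\label{LAN}
(i) The likelihood ratio of $\mathbb{P}$ to $\mathbb{P}_0$ for $(\Y,V)$ differs from
$\exp(\lambda Z-\lambda^2/2)$ by $o(1)$ in $L^1(\mathbb{P}_0)$.

(ii) The likelihood ratio for $(\Y,\heta)$ is uniformly integrable and equals
$\exp(\lambda\Delta-\lambda^2e_*/2)+o_p(1)$. Under $\mathbb{P}_0$ and given $\Y$, the statistic $\Delta$ is
asymptotically normal with mean zero and variance $e_*$.
\end{theorem}

\begin{proof}
(i) Write $\bm{X}_2=\bm{X}_1\bm{\Gamma}^\top+\bm{G}\bm{\Sigma}^{1/2}$. Then $\bm{\xi}=\bm{G}\bm{a}$ for a unit
vector $\bm{a}\in\R^r$. The law of $(\Y,V)$ does not depend on $\bm{a}$, so we may take $\bm{a}$ uniform on the
sphere. Given $\Y$, the density of $\bm{G}$ relative to the standard normal law is then
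\[
L=\Es_{\bm{a}}\prod_lL_l\{(\bm{G}\bm{a})_l\},\qquad
L_l(t)\propto\bm{1}\{|t|\le\log n\}\exp\{\ell(y_l,\bm{x}_l^\top\bm{\alpha}_0+\sigma t)\},
\]
where $\int L_l\varphi_1=1$. In the rest of this part, expectations are conditional on $\Y$, and $\Es_0$
refers to a standard normal $\bm{G}$.

With probability tending to one, $\max_lm(y_l)\le n^{1/10}$. On its support, $L_l(t)$ is then proportional to
$1+\sigma s_lt+O(\sigma^2n^{1/5}t^2)$, where $s_l=\ell'(y_l,\bm{x}_l^\top\bm{\alpha}_0)$. Hence, uniformly in $l$,
\[
\int(L_l-1)^2\varphi_1=o(1),\qquad \mu_l=\int tL_l(t)\varphi_1(t)\dd t=\sigma\{s_l+o(1)\}.
\]
As $\widetilde{\bm{\beta}}_1\to\bm{\alpha}_0$, both $n^{-1/2}\|\bm{\mu}\|^2$ and
$n^{-1/2}(\bm{s}_0^\top\bm{\mu})^2$ tend to $\epsilon\II$. Put $\lambda_0=\epsilon\II/\sqrt{2\kappa}$ and
$C_n=\sum_l\int(L_l-1)^2\varphi_1=o(n)$.

Let $\varrho$ be the inner product of two independent copies of $\bm{a}$, so that
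$\Es\exp(t\varrho)\le\exp\{t^2/(2r)\}$. Expansion of each $L_l$ in Hermite polynomials gives the first
inequality in
\[
\Es_0(L^2)\le\Es\exp(\varrho\|\bm{\mu}\|^2+\varrho^2C_n)
\le\int\exp\Bigl\{\frac{(\|\bm{\mu}\|^2+t\sqrt{2C_n})^2}{2r}\Bigr\}\varphi_1(t)\dd t\to\exp(\lambda_0^2).
\]
Now let
\[
L_*=\exp\{\lambda_0(\|\bm{G}^\top\bm{s}_0\|^2-r)/\sqrt{2r}-\lambda_0^2/2\},
\]
for which $\Es_0(L_*^2)\to\exp(\lambda_0^2)$. Under the density $L$, the variable $\|\bm{G}^\top\bm{s}_0\|^2$
is the sum of $(\bm{s}_0^\top\bm{\xi})^2$ and an independent chi-square variable with $r-1$ degrees of freedom.
Jensen's inequality gives
\[
\Es_0(LL_*)\ge\{1+o(1)\}\exp\{\lambda_0(\bm{s}_0^\top\bm{\mu})^2/\sqrt{2r}\}\to\exp(\lambda_0^2).
\]
Consequently $\Es_0(L-L_*)^2\to0$.

It remains to condition on $V$. For a standard normal $\bm{G}$ and given $V$, the operator
$P_H\bm{G}\bm{G}^\top P_H$ on $V$ is rotation invariant and has the eigenvalues of $\bm{G}^\top P_H\bm{G}$. It is
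therefore Wishart with $N$ degrees of freedom. Thus $\|\bm{G}^\top\bm{s}_0\|^2$ is $B$ times a chi-square
variable with $N$ degrees of freedom that is independent of $V$. With $t=\lambda_0/\sqrt{2r}$,
\[
\log\Es_0(L_*\mid V)=t(NB-r)+Nt^2B^2-\lambda_0^2/2+O(n^{-1/2})=\lambda Z-\lambda^2/2+o_p(1),
\]
because $\lambda^2=(1-\kappa)\lambda_0^2$. Both exponentials are bounded in $L^2$, so they are close in $L^1$.
This proves (i) conditionally on $\Y$. The conditional $L^1$ distances are bounded, and (i) follows.

(ii) By (\ref{rhohat})--(\ref{mgf}), for real $t$,
\[
\exp(-t^2/2)=\Es_0\{\exp(it\Delta)\mid\Y\}\exp\{-t^2(1-\rho^2)^2/2\}+o_p(1).
\]
This gives the limit law of $\Delta$. Up to $o(1)$ in $L^1$, the required likelihood ratio is
$\Es_0\{\exp(\lambda Z-\lambda^2/2)\mid\Y,\heta\}$. It is bounded in $L^2$, and the same three relations
show that it has the stated form.
\end{proof}

In particular, $\mathbb{P}$ is contiguous to $\mathbb{P}_0$, and $Z$ is asymptotically normal under $\mathbb{P}$
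with mean $\lambda$ and variance one. For the other statistics, consider
\[
T=\sum_lh(y_l,\bm{x}_l,\widehat\eta_l),
\]
where $h$ is continuously differentiable in $\eta$, and $|h|+|h'|$ is bounded by a polynomial in
$m(y)+|\eta|+|\ell'(y,\eta)|$. Regard $h$ as a function of $(y,\bm{x},z;\vt)$ through (\ref{prox}), and put
\[
\bm{c}=\bm{J}^{-1}\Es\{\tau(1-p)h'\bm{f}\},\qquad h_0=h-\bm{c}^\top\bm{k},
\]
\[
\sigma_h^2=\Es\{\var(h_0\mid y,\bm{x})\}+\varsigma^2(\bm{c}^\top\bm{j})^2,\qquad
\mu_h=\rho\,(2/\II)^{1/2}\,\Es(szh_0).
\]

\begin{theorem}\label{CLT}
There is a centring $M_n=M_n(\Y)$ such that, given $\Y$, the variable $(T-M_n)/\sqrt n$ is asymptotically normal
with variance $\sigma_h^2$. Its limiting mean is zero under $\mathbb{P}_0$ and $\lambda\mu_h$ under
$\mathbb{P}$. Moreover, $\mu_h^2\le e_*\sigma_h^2$.
\end{theorem}

\begin{proof}
We work under $\mathbb{P}_0$, and by Lemma \ref{TV} we may treat $(\bm{z},\zeta)$ as standard normal. For a
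function $F$ of $(y,\bm{x},z;\vt)$, put
\[
\mathbb{M}_nF(\vt)=n^{-1}\sum_l\Es(F_l\mid\Y),\qquad
\mathbb{G}_nF(\vt)=n^{-1/2}\sum_l\{F_l-\Es(F_l\mid\Y)\}.
\]
The functions used below are locally Lipschitz in $\vt$, with constants that have bounded moments of all orders.
Rosenthal's inequality and Kolmogorov's criterion show that $\mathbb{G}_nF$ is tight and asymptotically
equicontinuous near $\vt_0$.

As in Lemma \ref{TV}, there is a function $\vt_n$ of $\Y$ with $\vt_n\to\vt_0$ and
$\mathbb{M}_n\bm{k}(\vt_n)=(r/n)\bm{j}$. By (\ref{esteq}) and (\ref{J}), $\widehat{\vt}-\vt_n=O_p(n^{-1/2})$.
By (\ref{deriv}) and the choice of $\bm{c}$, the gradient of $\Es(h_0)$ vanishes at $\vt_0$. Hence
$\mathbb{M}_nh_0(\widehat{\vt})-\mathbb{M}_nh_0(\vt_n)=o_p(n^{-1/2})$. With
$M_n=n\mathbb{M}_nh_0(\vt_n)+r\bm{c}^\top\bm{j}$, equation (\ref{esteq}) now gives
\begin{equation}\label{lin}
(T-M_n)/\sqrt n=\mathbb{G}_nh_0(\vt_0)+\varsigma\zeta\,\bm{c}^\top\bm{j}+o_p(1).
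\end{equation}
Next, (\ref{cosines}) gives
\[
\Delta=\sqrt2\,\rho\,\bm{s}_0^\top\bm{z}+R_n+o_p(1),\qquad
R_n=a_n\rho^2\kappa(1-\kappa)\Bigl(\frac{N-r}{\chi_1^2}-\frac{r}{\chi_2^2}\Bigr).
\]
The variable $R_n$ is also asymptotically linear. Indeed, by (\ref{constraints}),
\[
\chi_2^2=r+\sqrt n\{\mathbb{G}_n(zu-p)(\widehat{\vt})+\varsigma\zeta\},\qquad
\chi_1^2=\|\bm{z}\|^2-\chi_2^2+O_p(1).
\]
Lyapunov's theorem, applied given $\Y$, shows that (\ref{lin}), $\bm{s}_0^\top\bm{z}$ and $R_n$ have a centred
joint normal limit. By construction $R_n$ is independent of $T$ given $\Y$. The limiting variance of
(\ref{lin}) is thus $\sigma_h^2$, and its limiting covariance with $\Delta$ is $\mu_h$. This gives
$\mu_h^2\le e_*\sigma_h^2$. Le Cam's third lemma and Theorem \ref{LAN}(ii) give the limit under $\mathbb{P}$.
\end{proof}

The theorem applies to $S_1$, $S_2$ and $S_4$ with
\begin{equation}\label{hs}
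h_1=\ell(y,\eta)-\ell(y,0),\qquad h_2=w(\eta)(\eta-\bm{x}^\top\bm{\alpha}_w)^2,\qquad h_4=s\eta,
\end{equation}
where $\bm{\alpha}_w$ minimises $\Es\{w(\eta)(\eta-\bm{x}^\top\bm{\alpha})^2\}$. Given $\Y$, the statistic
$S_1$ is an increasing function of $\sum_lh_1$, even when $\phi$ is estimated. The statistic $S_4$ is a positive
multiple of $\sum_l\ell'(y_l,\bm{x}_l^\top\widetilde{\bm{\beta}}_1)\widehat\eta_l$. The proof is unchanged if
$\widetilde{\bm{\beta}}_1$, a function of $\Y$ tending to $\bm{\alpha}_0$, is carried as a further index of
$\mathbb{M}_n$ and $\mathbb{G}_n$. For $S_2$ we suppose here that $\phi$ is known and that $w$ meets the
conditions imposed on $h$. Then $S_2/n$ is a smooth function of the averages of $w\bm{x}\bm{x}^\top$,
$w\eta\bm{x}$ and $w\eta^2$, and the delta method gives $h_2$. Theorem \ref{main} does not need
these extra conditions.

\section{Power comparisons}\label{power}

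Write $\Pi(\gamma,\lambda)=\Phi\{\Phi^{-1}(\gamma)+\lambda\}$. Let $\Pi_1$, $\Pi_2$, $\Pi_3$ and $\Pi_4$ be the
powers of the likelihood ratio, Wald, score and gradient tests of conditional size $\gamma$.

\begin{theorem}\label{main}
Assume (A1)--(A3) and (\ref{local}), with $\phi$ known or unknown. Let $\gamma_n(\Y)$ be any conditional size.
\begin{itemize}
\item[(a)] The score test of conditional size $\gamma_n$ has power $\Es\{\Pi(\gamma_n,\lambda)\}+o(1)$. No test
of that conditional size has asymptotically greater power.
\item[(b)] Every fit-based test of conditional size $\gamma_n$ has power at most
$\Es\{\Pi(\gamma_n,\lambda\sqrt{e_*})\}+o(1)$. The test that rejects for large $\Delta$ attains this bound.
\item[(c)] If the model is not normal linear, then for all $\gamma\in(0,1)$ and $\epsilon>0$,
\[
\limsup_{n\to\infty}\,\max(\Pi_1,\Pi_2,\Pi_4)\le\Pi(\gamma,\lambda\sqrt{e_*})
<\Pi(\gamma,\lambda)=\lim_{n\to\infty}\Pi_3 .
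\]
\end{itemize}
\end{theorem}

\begin{proof}
Apply the Neyman--Pearson lemma given $\Y$. The greatest conditional power at size $\gamma$ is the integral over
$(1-\gamma,1)$ of the null quantile function of the likelihood ratio. By Theorem \ref{LAN}, the likelihood
ratios of $V$ and of $\heta$ are uniformly integrable. Their conditional laws tend to lognormal laws with mean
one and logarithmic variances $\lambda^2$ and $\lambda^2e_*$. The quantile functions therefore converge in
$L^1(0,1)$. The greatest powers converge to $\Pi(\gamma,\lambda)$ and $\Pi(\gamma,\lambda\sqrt{e_*})$,
uniformly in $\gamma$. The two ratios are asymptotically monotone functions of $Z$ and $\Delta$, so these
statistics attain the limits. The event that $\heta$ does not exist is negligible, by Lemma \ref{TV} and
contiguity. Taking expectations over $\Y$ proves (a) and (b). Part (c) follows from Lemma \ref{rigid}.
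\end{proof}

The law of $(\Y,V)$ depends on $(\bm{\beta}_1,\bm{\beta}_2,\bm{\Gamma},\bm{\Sigma})$ only through
$\bm{\alpha}_0$ and $\sigma$. The comparison is therefore uniform in the direction of $\bm{\beta}_2$, sparse or
dense, and in $\bm{\Gamma}$ and $\bm{\Sigma}$. By (\ref{rhohat}) and contiguity,
$1-(1-\widehat\rho^{\,2})^2$ is a consistent estimate of $e_*$.

Parts (a) and (b) also cover fit-based tests with chi-square, corrected or bootstrap critical values that are
functions of $(\Y,\heta)$. The score test with the same conditional size has exactly the same size at every
null point. Outside the normal linear model its power is greater by an amount bounded away from zero, unless
$\gamma_n(1-\gamma_n)\to0$ in probability along a subsequence. In that case the original test asymptotically
ignores the tested covariates.

When $\sigma_h>0$, Theorem \ref{CLT} shows that the conditional test based on $T$ has limiting power
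$\Pi(\gamma,\lambda\mu_h/\sigma_h)$. With (\ref{hs}), this gives the individual power functions. We call
$\mu_h^2/\sigma_h^2$ the efficiency relative to the score test. For the likelihood ratio test it has a
short form.

\begin{corollary}\label{LR}
Let $U(y,\bm{x},z)=\int_0^zu(y,\bm{x},t)\dd t$. Then $\Pi_1\to\Pi(\gamma,\lambda\sqrt{e_1})$, where
\[
e_1=\frac{\rho^4\kappa(1-\kappa)}{2\Es\{\var(U\mid y,\bm{x})\}-\kappa}
\qquad\text{and}\qquad\rho^4\le e_1\le e_* .
\]
\end{corollary}

\begin{proof}
Take $h=bh_1/\tau^2$. Then $\tau h'=-u$, so $\Es\{\tau(1-p)h'\bm{f}\}=\bm{J}\bm{e}$ and $\bm{c}=\bm{e}$. The
derivative of $h-u^2/2$ in $z$ is $-u$. Hence $h_0=-U+(zu-p)/2$, up to a function of $(y,\bm{x})$. Gaussian
integration by parts gives
\[
\Es\{U(zu-p)\}=\kappa,\qquad\Es(zu-p)^2=\kappa+\Es(p^2),\qquad\Es(szh_0)=-\Es(su)/2 .
\]
Since $\varsigma^2=\kappa-\Es(p^2)$, we obtain
\[
\sigma_h^2=\Es\{\var(U\mid y,\bm{x})\}-\kappa/2,\qquad\mu_h=\rho^2\{\kappa(1-\kappa)/2\}^{1/2}>0 .
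\]
Theorem \ref{CLT} gives $\sigma_h>0$, the formula, and the upper bound. For the lower bound, write
$U=\kappa z^2/2+U_1$. We have $\Es\{(z^2-1)U_1\}=\Es(p-\kappa)=0$. The Gaussian Poincar\'e inequality, applied
to $U_1$, then gives $\Es\{\var(U\mid y,\bm{x})\}\le\kappa^2/2+\kappa(1-\kappa)$.
\end{proof}

\section{Special models}\label{special}

In all three examples the restricted weights are equal, so the score test is Rao's test.

Consider first a symmetric location model with identity link, such as the hyperbolic model
$t(y,\theta)=-\{1+(y-\theta)^2\}^{1/2}$. All coefficients of order $n^{-1/2}$ in \citet{LF2011} vanish for such
a model, so their expansions do not separate the four tests. Here $\kappa_*=1$, and Theorem \ref{main} separates
the score test from the others for every $\kappa\in(0,1)$.

Next take logistic regression with an intercept and null success probability $1/2$. Let $u^\circ=\max(z,0)$
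if $y=0$ and $u^\circ=\min(z,0)$ if $y=1$. The choice $\nu=\sqrt2u^\circ$ shows that every $\kappa<1/2$ is
allowed; beyond $1/2$ the data are separable with probability tending to one \citep{SCC2019}. Since $u>0$ for
$y=0$ and $u<0$ for $y=1$, we have $uu^\circ\ge uz$. By (\ref{system}),
\[
\Es(u-u^\circ)^2\le1/2-\kappa .
\]
So $u\to u^\circ$ in $L^2$ as $\kappa\uparrow1/2$, and (\ref{rho}) gives $\rho^2\to2/\pi$. By the Poincar\'e
inequality, $\Es\{\var(U\mid y)\}$ tends to $\var\{\max(z,0)^2/2\}=5/16$. Therefore
\[
e_1\to8/\pi^2\approx0.811,\qquad e_*\to1-(1-2/\pi)^2\approx0.868 .
\]

Finally, take gamma regression with log link, an intercept and $\alpha_0=0$. Up to a function of $y$, we have
$\ell(y,\eta)=-\phi\{\eta+y\exp(-\eta)\}$. Thus $s=\phi(y-1)$ and $\kappa_*=1$.

\begin{proposition}\label{gamma}
In this model,
\[
\limsup_{\kappa\uparrow1}\rho^2\le\corr^2(y,\log y)=\Bigl\{\phi\sum_{i\ge0}(\phi+i)^{-2}\Bigr\}^{-1}\le\phi .
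\]
Consequently, for any $\gamma\in(0,1)$ and $\delta>0$ there are $\phi$, $\kappa$ and $\epsilon$ for which
$\lim\Pi_3>1-\delta$ and $\limsup\max(\Pi_1,\Pi_2,\Pi_4)<\gamma+\delta$.
\end{proposition}

\begin{proof}
Let $\eta$ be the maximiser in Lemma \ref{exist}, so that $\rho=\corr(y,\eta^\perp)$, and put $d=\eta-\log y$.
Maximising $F$ means minimising $\Es\{d+\exp(-d)-1\}$. For each $t>0$, the function $\log y+tz$ belongs to
$\mathcal{K}$ when $\kappa$ is near one. The minimum is then at most $\exp(t^2/2)-1$. It follows that
$\eta\to\log y$ in $L^1$ as $\kappa\uparrow1$.

Hence $\Es(\nu\eta^\perp)\to\Es(\nu\log y)$ for every bounded $\nu$ orthogonal to $1$ and $z$. This shows first
that $\|\eta^\perp\|$ stays away from zero. It then shows that any weak limit of $\eta^\perp/\|\eta^\perp\|$ is
orthogonal to all bounded functions orthogonal to $1$, $z$ and $\log y$. Such a limit is a multiple of
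$\log y-\Es(\log y)$ with norm at most one, which proves the first inequality. The value of the correlation
follows from the gamma moments.

For the last assertion, choose $\lambda$ with $\Pi(\gamma,\lambda)>1-\delta$. Since $e_*\le2\rho^2$, we can choose
$\phi$ small and $\kappa$ near one so that $\Pi(\gamma,\lambda\sqrt{e_*})<\gamma+\delta$. Then choose $\epsilon$
to give this $\lambda$.
\end{proof}

\section{Concluding remarks}\label{conclusions}

With proportionally many restrictions, the ordering conjectured by Rao holds at first order in the setting
studied here, and it extends to the gradient test. The loss of the likelihood ratio, Wald and gradient tests has a
common source. Given the responses, the fitted values reveal two directions, one inside the tested subspace and one
orthogonal to it. The component of the restricted score outside their plane still carries information, and it is
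negligible only in the normal linear model. The better test is also the simplest one to use, since it needs only the
restricted fit and has an exact beta null distribution.

Several limits of the result should be kept in view. Power is averaged over a Gaussian design, and we do not claim
dominance for every realised design. The number of nuisance coefficients is fixed, and the tests are compared at
equal conditional size. When the restricted weights are unequal, the theorem concerns $B$ and does not rank the
weighted statistic $S_3$. Finally, Theorems \ref{LAN}(i) and \ref{main}(a) use concavity only for the consistency
of the restricted estimate, so they extend to von Mises regression whenever that estimate is consistent and $\II>0$.
The strict inequality uses concavity throughout Section \ref{fit}, and we have not proved it for nonconcave
likelihoods.

\end{document}
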